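# A SHORT CONVERGENCE PROOF FOR EXACT PATH-FOLLOWING IN FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the convergence of the exact path-following method of Hintermüller and Kunisch for obstacle problems whose unconstrained minimizer violates the constraint. Neither smoothness of the path nor second derivatives of the value functional are used. The path parameter grows at least geometrically, and states and multipliers converge strongly. For the feasible variant the fitted models are required to belong to the family specified by these authors. An example shows that this requirement cannot be omitted.

**Key words.** path-following methods, obstacle problem, Moreau–Yosida regularization, value functional, model functions

**AMS subject classifications.** 49M15, 49M37, 65K05, 90C33

**1. Introduction.** Semismooth Newton methods for obstacle problems in function space are commonly applied to a penalized problem, whose parameter $\gamma$ must then be driven to infinity [6]. Hintermüller and Kunisch [4] proposed an automatic rule for this purpose. At the current parameter $\gamma_k$ they fit a rational model $m_k$ to the optimal value $V(\gamma)$ of the penalized problem, and they determine $\gamma_{k+1}$ from

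$$
|m_k(\gamma_{k+1})-m_k(\infty)|=\tau_k\,|m_k(\gamma_k)-m_k(\infty)|,\qquad \tau_k\in(0,1). \tag{1}
$$

Their main theorem [4, Theorem 6.1] asserts that $\gamma_k\to\infty$, provided that $\tau_k\downarrow0$ and the unconstrained minimizer is not feasible. As a consequence the states converge in $H_0^1$, and the multipliers converge weakly in $H^{-1}$. The approach was carried over to state constraints in [5] and to elastic contact in [8].

Most of the work behind the proof in [4] goes into the signs of the model parameters. For the infeasible variant these are deduced from the sign of $\ddot V$. This requires Lipschitz continuity of the path, equations for the accumulation points of its difference quotients, a maximum principle, regularity of the data, and the computation of $\dot V$ and $\ddot V$. A finite limit of $\gamma_k$ is then excluded by contradiction, and convergence of the path is quoted from [6].

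The proof below rests on two observations. First, the quantity whose sign is obtained from $\ddot V$ in [4] is the amount by which a functional exceeds its own minimum. Second, the models approach their limits no faster than $\gamma^{-2}$, so that (1) forces $\gamma_{k+1}\ge\gamma_k/\sqrt{\tau_k}$. The remaining tools are classical, and we prove them in the form needed. Convergence of the path follows from the usual penalty argument; see [3, 6]. The formula for $\dot V$ follows from the envelope argument of Benveniste and Scheinkman [1] (see also [7]), which we apply in the variable $1/\gamma$. Comparing minimizers for two penalty parameters is a familiar device from [2].

The argument needs no regularity hypotheses, and it gives strong convergence of the multipliers in $H^{-1}$. It also yields the bound $\gamma_{k+1}\ge\kappa\gamma_k$ with $\kappa>1$, which is announced in [4] but not derived in the proof given there.

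The feasible variant calls for a comment. Its models are taken from the family [4, (37)], whose definition includes sign conditions and an inequality $C_2\le B$. We prove the theorem for models in this family. That the interpolant belongs to it is not verified in [4], and it can fail. If the theorem is read as also covering interpolants with $C_2>B$, then its feasible half is false, as we show by an example. A one-line safeguard removes the difficulty.

Section 2 fixes the setting. Sections 3 and 4 treat the limit of the path and the derivative of the value functional. The growth estimates are derived in section 5, and section 6 contains the algorithm, the theorem, and the example.

**2. Problem statement and regularization.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $f\in L^2(\Omega)$, and $\psi\in H^1(\Omega)$ with $\psi|_{\partial\Omega}\ge0$. We write $(\cdot,\cdot)$ for the $L^2$-inner product, $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$, and $v^+=\max(0,v)$. Let $a(v,w)=\langle Av,w\rangle$ be a bounded symmetric bilinear form on $H_0^1(\Omega)$ with $a(v,v)\ge\nu|v|_{H_0^1}^2$ for some $\nu>0$. Symmetry is implicit in the optimality systems of [4], and the functionals below depend only on the symmetric part of $a$. The obstacle problem is

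$$
\min\ J(y)=\tfrac12a(y,y)-(f,y)\quad\text{over } K=\{y\in H_0^1(\Omega):y\le\psi\}. \tag{P}
$$

The set $K$ is closed and convex, and it contains $\min(0,\psi)$. Hence (P) has a unique solution $y^*$, and its multiplier $\lambda^*=f-Ay^*$ satisfies

$$
\langle\lambda^*,v-y^*\rangle\le0\quad\text{for all }v\in K. \tag{2}
$$

The unconstrained minimizer of $J$ is $\hat y=A^{-1}f$.

Fix $\bar\lambda\in L^2(\Omega)$ with $\bar\lambda\ge0$. For $\gamma>0$ the functional

$$
J(y;\gamma)=J(y)+\frac1{2\gamma}\big|(\bar\lambda+\gamma(y-\psi))^+\big|_{L^2}^2
$$

is strongly convex and continuously differentiable on $H_0^1(\Omega)$. Its unique minimizer $y_\gamma$ is characterized by

$$
Ay_\gamma+\lambda_\gamma=f,\qquad\lambda_\gamma=(\bar\lambda+\gamma(y_\gamma-\psi))^+. \tag{3}
$$

The *value functional* is $V(\gamma)=J(y_\gamma;\gamma)$.

As in [4], the *infeasible case* is $\bar\lambda=0$. Here we also admit $\gamma=0$, with $J(\cdot\,;0)=J$ and $(y_0,\lambda_0)=(\hat y,0)$. In the *feasible case* $\bar\lambda$ satisfies $\bar\lambda\ge f-A\psi$. The convergence proof does not use this inequality.

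**3. The primal-dual path.** The only property of the path $\gamma\mapsto(y_\gamma,\lambda_\gamma)$ that we need is its limit.

**PROPOSITION 3.1.** *As $\gamma\to\infty$, we have $(y_\gamma,\lambda_\gamma)\to(y^*,\lambda^*)$ strongly in $H_0^1(\Omega)\times H^{-1}(\Omega)$.*

*Proof.* Since $\bar\lambda\ge0$ and $y^*\le\psi$,

$$
J(y_\gamma)+\frac\gamma2|(y_\gamma-\psi)^+|_{L^2}^2\le J(y_\gamma;\gamma)\le J(y^*;\gamma)\le J(y^*)+\frac1{2\gamma}|\bar\lambda|_{L^2}^2 .
$$

With $e_\gamma=y_\gamma-y^*$ we have $J(y_\gamma)-J(y^*)=\frac12a(e_\gamma,e_\gamma)-\langle\lambda^*,e_\gamma\rangle$, and hence

$$
\frac\nu2|e_\gamma|_{H_0^1}^2+\frac\gamma2|(y_\gamma-\psi)^+|_{L^2}^2\le\langle\lambda^*,e_\gamma\rangle+\frac1{2\gamma}|\bar\lambda|_{L^2}^2 . \tag{4}
$$

Thus $\{e_\gamma\}_{\gamma\ge1}$ is bounded in $H_0^1(\Omega)$, and $|(y_\gamma-\psi)^+|_{L^2}\to0$. The convex continuous functional $y\mapsto|(y-\psi)^+|_{L^2}$ is weakly lower semicontinuous, so every weak accumulation point of $y_\gamma$ as $\gamma\to\infty$ lies in $K$. By (2) it follows that $\limsup_{\gamma\to\infty}\langle\lambda^*,e_\gamma\rangle\le0$. Now (4) gives $e_\gamma\to0$ in $H_0^1(\Omega)$, and therefore $\lambda_\gamma-\lambda^*=-Ae_\gamma\to0$ in $H^{-1}(\Omega)$. $\square$

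**4. The value functional.** The algorithm evaluates $\dot V$, so we must show that this derivative exists.

**PROPOSITION 4.1.** *The function $W(t)=V(1/t)$ is convex and differentiable on $(0,\infty)$, and $\dot V(\gamma)=\frac{\partial J}{\partial\gamma}(y_\gamma;\gamma)$. In particular, $\dot V(\gamma)=\frac12|(y_\gamma-\psi)^+|_{L^2}^2$ if $\bar\lambda=0$.*

*Proof.* We have $W(t)=\min_yF(y,t)$, where

$$
F(y,t)=J(y;1/t)=J(y)+\frac1{2t}|(y-\psi+t\bar\lambda)^+|_{L^2}^2 .
$$

The map $(y,t)\mapsto|(y-\psi+t\bar\lambda)^+|_{L^2}$ is convex. For $s\ge0$ and $t>0$, the function $s^2/t$ is jointly convex and increasing in $s$. Hence $F$ is jointly convex, and $W$ is convex. Its one-sided derivatives therefore exist and satisfy $W'_-\le W'_+$.

Fix $t=1/\gamma$. The differentiable function $\varphi=F(y_\gamma,\cdot)$ satisfies $W\le\varphi$, with equality at $t$. This gives $W'_+(t)\le\varphi'(t)\le W'_-(t)$. So $W'(t)=\varphi'(t)$, and the chain rule yields the formula for $\dot V$. $\square$

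**5. Model functions.** In this section we analyze a single update. Let $\gamma$ be the current parameter, $r<\gamma$ a reference parameter, and $\tau\in(0,1)$. Given a model $m$ with $m(\infty)=C_1$, we set $\beta=\tau|C_1-V(\gamma)|$.

**5.1. Infeasible case.** Here $r\ge0$. The model, the interpolation conditions, and the update of [4, (30), (42), (46)] are

$$
m(s)=C_1-\frac{C_2}{E+s},\qquad m(r)=V(r),\quad m(\gamma)=V(\gamma),\quad\dot m(\gamma)=\dot V(\gamma), \tag{5}
$$

$$
\gamma_+=\frac{C_2}\beta-E. \tag{6}
$$

**LEMMA 5.1.** *Let $\bar\lambda=0$ and $\hat y\notin K$. Then (5) has a unique solution. It satisfies $C_2>0$ and $E\ge0$, and $\gamma_+\ge\gamma/\tau$.*

*Proof.* Put $h=\gamma-r$ and $p=\dot V(\gamma)=\frac12|(y_\gamma-\psi)^+|_{L^2}^2$. If $p=0$, then $y_\gamma\in K$ and, by (3), $y_\gamma=\hat y$, which is excluded. So $p>0$. Moreover $y_\gamma\ne y_r$, since otherwise (3) would give $h(y_\gamma-\psi)^+=0$. As $y_r$ is the only minimizer of $J(\cdot\,;r)$,

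$$
D:=V(\gamma)-hp-V(r)=J(y_\gamma;r)-J(y_r;r)>0 .
$$

The two conditions at $\gamma$ in (5) say that $C_2=p(E+\gamma)^2$ and $C_1=V(\gamma)+p(E+\gamma)$. The condition at $r$ then reduces to

$$
E+r=ph^2/D>0 .
$$

This proves unique solvability and $C_2>0$, and also $E>0$ if $r=0$. If $r>0$, the tangent inequality for the convex function $W$ at $1/\gamma$, evaluated at $1/r$, reads $V(\gamma)-V(r)\le\gamma ph/r$. Thus $D\le ph^2/r$, that is, $E\ge0$.

Finally, $\beta=\tau C_2/(E+\gamma)$, and so $\gamma_+=(E+\gamma)/\tau-E\ge\gamma/\tau$. $\square$

**5.2. Feasible case.** Here $r>0$, and the model is

$$
m(s)=C_1-\frac{C_2}{E+s}+\frac Bs,\qquad m=V\ \text{ and }\ \dot m=\dot V\ \text{ at } r\text{ and at }\gamma . \tag{7}
$$

We call $m$ *admissible* if it belongs to the family specified in [4, (37)], that is, if

$$
E>0,\qquad B>0,\qquad0\le C_2\le B. \tag{8}
$$

The update [4, (47)] is

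$$
\gamma_+=-\frac d2+\sqrt{\frac{d^2}4+\frac{BE}\beta},\qquad d=E+\frac{C_2-B}\beta . \tag{9}
$$

Whenever $E,B,\beta>0$, this is the unique positive root of $s^2+ds-BE/\beta=0$, or equivalently of $m(s)-C_1=\beta$.

**LEMMA 5.2.** *If the model (7) is admissible, then $\beta>0$ and $\gamma_+\ge\gamma/\sqrt\tau$.*

*Proof.* By (8) the function

$$
g(s)=m(s)-C_1=\frac{BE}{s(E+s)}+\frac{B-C_2}{E+s}
$$

is positive and decreasing on $(0,\infty)$, while $s^2g(s)$ is increasing. Hence $\beta=\tau g(\gamma)>0$, and $g(\gamma_+)=\tau g(\gamma)$ implies $\gamma_+>\gamma$. Consequently $\gamma^2g(\gamma)\le\gamma_+^2g(\gamma_+)=\tau\gamma_+^2g(\gamma)$. $\square$

**6. Exact path-following.** Let $\tau_k\in(0,1)$ satisfy $\sup_k\tau_k<1$. This covers the sequences $\tau_k\downarrow0$ used in [4].

**6.1. The algorithm and its convergence.** We now state the method of [4]. There step (ii) is carried out by a semismooth Newton iteration. Since the subproblems are solved exactly, the choice of solver plays no role here.

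ALGORITHM EP.

- (i) Fix $r\ge0$, with $r>0$ in the feasible case, and $\gamma_0>\max(1,r)$. Put $k=0$.
- (ii) Solve (3) for $\gamma=\gamma_k$.
- (iii) With $\gamma=\gamma_k$ and $\tau=\tau_k$, determine the model $m_k$ and $\gamma_{k+1}=\gamma_+$. Use (5), (6) in the infeasible case and (7), (9) in the feasible case.
- (iv) Increase $k$ by one and return to (ii).

**THEOREM 6.1.** *Let $\hat y\notin K$.*

- (a) *In the infeasible case Algorithm EP is well defined, and $\gamma_{k+1}\ge\gamma_k/\tau_k$ for all $k$.*
- (b) *In the feasible case, with admissible models $m_k$, we have $\gamma_{k+1}\ge\gamma_k/\sqrt{\tau_k}$ for all $k$.*

*In both situations $\gamma_k\to\infty$, and $(y_{\gamma_k},\lambda_{\gamma_k})\to(y^*,\lambda^*)$ strongly in $H_0^1(\Omega)\times H^{-1}(\Omega)$.*

*Proof.* If $\gamma_k>r$, then Lemma 5.1 or Lemma 5.2 gives the asserted inequality, and in particular $\gamma_{k+1}>r$. So (a) and (b) follow by induction. Hence $\gamma_k\ge\kappa^k\gamma_0$ with $\kappa=(\sup_j\tau_j)^{-1/2}>1$, and Proposition 3.1 applies. $\square$

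*Remark 6.1.* In the feasible case one may safeguard step (iii) by setting $\gamma_{k+1}=\gamma_k/\sqrt{\tau_k}$ whenever (7) has no admissible solution. This leaves every run covered by (b) unchanged. By the same proof, the safeguarded method converges for all data of section 2.

**6.2. The role of admissibility.** The following example is not part of the proof of Theorem 6.1. It shows that the condition $C_2\le B$ neither follows from the other hypotheses of [4] nor can be dropped.

*Test problem.* Let $\Omega=(0,\pi)$, $c\in\{1,2\}$, and

$$
a(v,w)=\int_0^\pi(v'w'+4vw)\,dx,\qquad\psi=0,\qquad\bar\lambda=1,\qquad f=1-c\sin x .
$$

The standing hypotheses [4, (35)] for the feasible case are the following three, and all of them hold.

- The shift satisfies $\bar\lambda-f+A\psi=c\sin x\ge0$.
- The weak maximum principle is valid: $a(v,v^+)\le0$ implies $v^+=0$, because $a(v,v^+)=a(v^+,v^+)$.
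- For every $\gamma>0$ the set $Z=\{1+\gamma y_\gamma=0\}$ has measure zero. Indeed, $y_\gamma\in H^2(\Omega)$ is constant on $Z$, so $y_\gamma''=0$ a.e. on $Z$. Then (3) gives $f=-4/\gamma$ a.e. on $Z$, and $f$ takes each value at most twice.

Moreover,

$$
\hat y(x)=\frac14\Big(1-\frac{\cosh(2x-\pi)}{\cosh\pi}\Big)-\frac c5\sin x,\qquad\hat y'(0)=\frac12\tanh\pi-\frac c5>0,
$$

so that $\hat y\notin K$.

**PROPOSITION 6.2.** *For $c=1$ all models generated by Algorithm EP are admissible. For $c=2$ and $\gamma_0<5$ all models satisfy $E,B,C_2>0$, but $\gamma_k\uparrow5$, and $y_{\gamma_k}$ does not converge to $y^*$.*

*Proof.* Let $(c-1)\gamma\le5$. Substitution in (3) and in $J(\cdot\,;\gamma)$ shows that

$$
y_\gamma=-\frac{c\sin x}{5+\gamma},\qquad\lambda_\gamma=1-\frac{c\gamma\sin x}{5+\gamma}\ge0,\qquad V(\gamma)=\frac\pi{2\gamma}-\frac{c^2\pi}{4(5+\gamma)} .
$$

In this range (7) is therefore solved by $C_1=0$, $C_2=c^2\pi/4$, $E=5$, and $B=\pi/2$.

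There is no other solution. For any solution of (7) put $u=\gamma/(E+\gamma)$ and $w=r/(E+r)$. Then

$$
-\gamma^2\dot V(\gamma)=B-C_2u^2,\qquad r\gamma\,\frac{V(r)-V(\gamma)}{\gamma-r}=B-C_2uw,\qquad-r^2\dot V(r)=B-C_2w^2 .
$$

So the data determine $C_2u(u-w)$ and $C_2w(u-w)$, and the solution above shows that these numbers are nonzero. Their quotient $u/w$ determines $E$, and then $C_2$, $B$, and $C_1$ are determined as well.

For $c=1$ the parameters satisfy (8) for every $\gamma$. For $c=2$ and $r<\gamma_k<5$ the model is

$$
m(s)=\frac{\pi(5-s)}{2s(5+s)} .
$$

It is positive and strictly decreasing on $(0,5)$ and nonpositive on $[5,\infty)$. The update (9) solves $m(\gamma_{k+1})=\tau_km(\gamma_k)>0$, whence $\gamma_k<\gamma_{k+1}<5$. By induction the model is the same at every step. Thus $m(\gamma_k)\to0$, $\gamma_k\uparrow5$, and $y_{\gamma_k}\to\tilde y=-\frac15\sin x$. Since

$$
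\langle f-A\tilde y,\,0-\tilde y\rangle=\frac15\int_0^\pi(1-\sin x)\sin x\,dx>0,
$$

condition (2) with $v=0$ shows that $\tilde y\ne y^*$. $\square$

*Remark 6.2.* The starting value recommended in [4, (50)] does not prevent the failure. For $r=1$ it is $\gamma_0=1+(J(\hat y)-V(1))/\dot V(1)$. With $c=2$ we have $V(1)=\pi/3$, $\dot V(1)=-17\pi/36$, and $0\ge J(\hat y)\ge-|f|_{L^2}^2/10\ge-\pi/10$. Hence $1<\gamma_0<2$.

#### REFERENCES

[1] L. M. BENVENISTE AND J. A. SCHEINKMAN, *On the differentiability of the value function in dynamic models of economics*, Econometrica, 47 (1979), pp. 727–732.

[2] A. V. FIACCO AND G. P. MCCORMICK, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Classics in Appl. Math. 4, SIAM, Philadelphia, 1990.

[3] R. GLOWINSKI, *Numerical Methods for Nonlinear Variational Problems*, Springer-Verlag, New York, 1984.

[4] M. HINTERMÜLLER AND K. KUNISCH, *Path-following methods for a class of constrained minimization problems in function space*, SIAM J. Optim., 17 (2006), pp. 159–187.

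[5] M. HINTERMÜLLER AND K. KUNISCH, *Feasible and noninterior path-following in constrained minimization with low multiplier regularity*, SIAM J. Control Optim., 45 (2006), pp. 1198–1221.

[6] K. ITO AND K. KUNISCH, *Semi-smooth Newton methods for variational inequalities of the first kind*, M2AN Math. Model. Numer. Anal., 37 (2003), pp. 41–62.

[7] P. MILGROM AND I. SEGAL, *Envelope theorems for arbitrary choice sets*, Econometrica, 70 (2002), pp. 583–601.

[8] G. STADLER, *Path-following and augmented Lagrangian methods for contact problems in linear elasticity*, J. Comput. Appl. Math., 203 (2007), pp. 533–547.
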